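# On Optimal Momentum and Flat Minima: A Hypocoercivity Perspective on the Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much momentum can accelerate the drift of label-noise stochastic gradient descent (SGD) toward flat minima. Cowsik, Can and Glorioso predicted, by matching two time scales, that the best momentum $\xi$ at learning rate $\gamma$ satisfies $1-\xi\propto\gamma^{2/3}$. We prove this law and determine its dependence on the batch size $M$ and the accuracy $\epsilon$. Under a non-degeneracy condition, the fewest steps in which any constant momentum follows the sharpness-reducing flow within error $\epsilon$ is of order $(M/\gamma^2)^{1/3}\epsilon^{-4/3}$, whereas plain SGD takes order $M/\gamma^2$. Every optimal momentum has $1-\xi\asymp(\gamma^2/M)^{1/3}\epsilon^{-2/3}$. The bounds concern the discrete algorithm, and they hold when either the learning rate is small or the batch is large. The proofs use discrete versions of the hypocoercive Lyapunov functional for the Vlasov-Fokker-Planck equation.

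## 1 Introduction

Consider training an overparameterized model by solving
$$\min_{w\in\mathbb R^d}L(w),\qquad L(w)=\mathbb E[L_i(w)],$$
where the random index $i$ specifies a training example and a fresh perturbation of its label. Momentum SGD (MSGD) performs the updates
$$z_{k+1}=\xi z_k-\frac{\gamma}{M}\sum_{i\in\mathcal B_k}\nabla L_i(w_k),\qquad w_{k+1}=w_k+z_{k+1}.\tag{1}$$
Here $\gamma>0$ is the learning rate, $\xi\in[0,1]$ is the momentum, and $\mathcal B_k$ consists of $M$ independent indices.

The minimizers of such a model typically form a manifold. Label noise moves SGD along this manifold toward flatter points (Blanc et al. [2]; Damian et al. [7]; Li et al. [13]). The motion takes order $M/\gamma^2$ steps, so it is slowest in large batch training, where sharp minima are a known concern (Keskar et al. [10]).

Cowsik et al. [5] proposed that $1-\xi\propto\gamma^{2/3}$ gives the largest possible acceleration of this motion without harming the solution, and they supported the proposal with experiments. Their limit theorem sends the noise to zero first, and the exponent $2/3$ comes from extrapolating it to the point where its time scales collide. The joint limit of Wang et al. [19] covers $1-\xi\asymp\gamma^{b}$ for $b<1/2$, where more than $\gamma^{-1}$ steps are still needed. To our knowledge, neither the attainability nor the optimality of the two-thirds law has been proved.

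We prove both. Our starting point is the analysis of Dai and Zhu [6], who view MSGD as a Vlasov-Fokker-Planck dynamics and control it by a quadratic functional with a position-velocity cross term. We attach functionals of this kind to every point of the manifold and transport them along the trajectory. Our main finding, Theorem 4, is that the optimal number of steps and the optimal momentum at accuracy $\epsilon$ are
$$N(\epsilon)\asymp\Big(\frac{M}{\gamma^2}\Big)^{1/3}\epsilon^{-4/3},\qquad 1-\xi\asymp\Big(\frac{\gamma^2}{M}\Big)^{1/3}\epsilon^{-2/3}.$$

Section 2 sets up the model and the functionals. Section 3 gives a speed limit and a convergence rate, and Section 4 derives the optimal momentum. An example appears in Section 5, earlier work is discussed in Section 6, and Section 7 concludes. The Appendix contains all proofs.

## 2 SDE Modeling near a Manifold of Minima

### 2.1 Sharpness-Reducing Flow

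Let $\Gamma$ be a manifold of minimizers. For $x\in\Gamma$, write $H(x)=\nabla^2L(x)$, let $P(x)$ be the orthogonal projection onto the tangent space, and put $Q=I-P$. Gradients of functions defined on $\Gamma$ are taken along $\Gamma$. We start (1) at rest, with $w_0=x_0\in\Gamma$ and $z_0=0$.

For label noise of variance $\beta$, the relevant sharpness is
$$R(x)=-\frac{\beta}{\gamma}\log\det\Big(I-\frac{\gamma}{4}H(x)\Big),\tag{2}$$
read as $\frac\beta4\operatorname{Tr}H(x)$ at $\gamma=0$. This is the regularizer of Damian et al. [7] with momentum one. Let $\bar x(s)$ solve $\bar x'=-\nabla R(\bar x)$ with $\bar x(0)=x_0$. Fix $S>0$ and denote the curve $\bar x([0,S])$ by $\mathcal C$.

**Definition 1 (Step count).** The error of $N$ steps with momentum $\xi$ is
$$\operatorname{err}(\xi,N)=\mathbb E\Big[1\wedge\Big(\max_{k\le N}\operatorname{dist}(w_k,\mathcal C)+|w_N-\bar x(S)|\Big)\Big].$$
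For given $\gamma$ and $M$, let $N(\epsilon)$ be the least $N$ such that $\operatorname{err}(\xi,N)\le\epsilon$ for some $\xi\in[0,1]$.

A run with small error selects the same solutions as the flow. The definition leaves it free to traverse the curve at any pace.

### 2.2 Vlasov-Fokker-Planck Scaling

The Vlasov-Fokker-Planck model of Dai and Zhu [6] has friction $(1-\xi)/\sqrt\gamma$ and temperature of order $\gamma/[M(1-\xi)]$. Raising $\xi$ lowers the friction and heats the system. The friction equals the thermal speed when $(1-\xi)^3\asymp\gamma^2/M$. This suggests the parameters
$$h=\sqrt\gamma,\qquad \mu=1-\xi,\qquad \delta=\Big(\frac{\gamma^2}{M}\Big)^{1/3},\qquad \kappa=\frac\mu\delta,\qquad a=\frac\delta h=\Big(\frac{\sqrt\gamma}{M}\Big)^{1/3}.\tag{3}$$
The two-thirds law corresponds to $\kappa\asymp1$. The amplitude $a$ is small if $\gamma$ is small or $M$ is large.

Near $\Gamma$ we write
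$$w=x+ay,\qquad z=\delta p,\qquad u=P(x)p,\qquad |Z|=|y|+|p|,$$
where $x\in\Gamma$ and $y$ is normal to $\Gamma$ at $x$.

### 2.3 Lyapunov Functionals

On an eigenspace of $H$ with eigenvalue $\lambda\geq0$, the linearized noiseless step is
$$\hat p=\xi p-h\lambda y,\qquad \hat y=y+h\hat p.$$
Put $\alpha=(1+\xi)/2$ and $\omega^2=\lambda(1-\gamma\lambda/4)$, and define
$$\begin{aligned}
E&=\alpha|p|^2+\lambda\,y\cdot(y-hp), & G&=\Big|\xi p+\frac\mu hy\Big|^2+\frac{\xi\lambda}{\alpha}\,y\cdot(y-hp),\\
J&=\xi|p|^2+\Big(\frac\mu h-h\lambda\Big)p\cdot y+\lambda|y|^2,\qquad & Y&=(y-hp)\cdot\Big(p-\frac{h\lambda}2y\Big).
\end{aligned}$$
A hat on a functional denotes evaluation at $(\hat y,\hat p)$.

**Lemma 1.** *Let $q=\xi p+\frac12(\mu/h-h\lambda)y$.*

*(i) We have $\hat E-E=-\frac\mu2|p+\hat p|^2$ and $\hat G-G=-2\mu\lambda\big(1-\frac{\gamma\lambda}{4\alpha}\big)|y|^2$. If $\gamma\lambda\le4\alpha$, then $G\ge0$.*

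*(ii) For every vector $n$, $\;J(\hat y+hn,\hat p+n)=\xi J(y,p)+2q\cdot n+|n|^2$.*

*(iii) If $\mu\le h$, and $h$ and $\lambda$ are bounded, then*
$$\hat Y-Y=h\big(J-2\omega^2|y|^2\big)+O(\mu|Z|^2),\qquad |q|^2=J-\omega^2|y|^2+O\big((\mu/h)|Z|^2\big).$$

The verification is in Appendix A. Up to discretization terms, $J$ has the coefficients $1$, $\lambda$ and $(1-\xi)/\sqrt\gamma$ of the functional that Dai and Zhu [6] use at low friction. They apply it to gradients of the density, while we apply it to the iterates.

Let $\lambda_j$ be the nonzero eigenvalues of $H$, with multiplicities $d_j$. In the time $t=k\delta$, Lemma 1 suggests the system
$$\dot x=u,\qquad P\dot u=-\kappa u-\sum_j\frac{J_j\nabla\lambda_j}{4\omega_j^2},\qquad dJ_j=(\beta d_j\lambda_j-\kappa J_j)\,dt+\text{noise}.\tag{4}$$
Noise feeds the energies $J_j$, the energies push the velocity, and the velocity moves the point. For large $\kappa$, this gives $\dot x\approx-\kappa^{-2}\nabla R$. System (4) is only a guide. The proofs use its rigorous discrete counterpart, Lemma 4.

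## 3 Convergence Properties for Large Momentum

### 3.1 Main Assumptions

Fix a reference learning rate $\gamma_*\ge0$.

- **(A.1)** The set $\Gamma$ is a smooth embedded submanifold, and $L$ is smooth near it. On $\Gamma$, $\nabla L=0$, the matrix $H$ is positive semidefinite with the tangent space as its kernel, and $\gamma_*\|H\|<2$.
- **(A.2)** Near $\Gamma$, $\mathbb E\nabla L_i=\nabla L$, the covariance $\Sigma(w)=\operatorname{Var}[\nabla L_i(w)]$ is smooth, and $\mathbb E|\nabla L_i(w)|^{16}$ is locally bounded.
- **(A.3)** On $\Gamma$, $\Sigma=\beta H$ for a constant $\beta>0$.
- **(A.4)** For $\gamma=\gamma_*$, the flow $\bar x$ exists in $\Gamma$ on $[0,S]$. On $\Gamma$, $H=\sum_j\lambda_jP_j$ with smooth functions $\lambda_j>0$ and smooth, mutually orthogonal projections $P_j$ of rank $d_j$.

The eigenvalues in (A.4) may be repeated and may cross, and we impose no non-resonance condition. One may always shrink $\Gamma$ to a neighborhood of $\mathcal C$. Appendix B.1 checks (A.1)–(A.3) for the squared loss with label noise. It also shows that the decomposition in (A.4) exists for **every real-analytic loss and almost every $x_0$**.

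Throughout, $c$ and $C$ are positive constants that depend on the loss, the noise, $x_0$, $S$ and $\gamma_*$. They never depend on $\gamma$, $M$, $\xi$, $N$ or $\epsilon$. All statements assume $|\gamma-\gamma_*|\le c$ and $a\le c$. Thus $\gamma_*=0$ covers small learning rates at any batch size, and $\gamma=\gamma_*>0$ covers large batches at a fixed learning rate.

### 3.2 A Speed Limit for Every Momentum

**Theorem 1.** *Assume (A.1)–(A.2), and let $\bar\kappa=1+\min\{\kappa,1/a\}$. For every $r>0$, $\xi\in[0,1]$ and $N\geq1$,*
$$\mathbb P\Big(\max_{k\le N}|w_k-x_0|\ge r\Big)\le C\,\frac{N\delta}{\bar\kappa^2},$$
*where the constants may also depend on $r$.*

Appendix B.3 contains the proof. In the original parameters, traveling a fixed distance with fixed probability takes at least a constant times
$$\Big(\frac M{\gamma^2}\Big)^{1/3}+\frac M{\gamma^2}\min\{(1-\xi)^2,\gamma\}$$
steps. This holds for any noise covariance, and it needs no decomposition of the Hessian.

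### 3.3 Convergence to the Flow

**Theorem 2.** *Assume (A.1)–(A.4). For $\xi\in[0,1)$, put $s_k=k\gamma^2/[M(1-\xi)^2]$. Then*
$$\mathbb E\Big[1\wedge\max_{k:\,s_k\le S}|w_k-\bar x(s_k)|\Big]\le C\left(\frac{\gamma}{\sqrt{M(1-\xi)^3}}+\frac{1-\xi}{\sqrt\gamma}\right)=C\big(\kappa^{-3/2}+\kappa a\big).$$

We prove this in Appendix B.6 and note three consequences. First, at a fixed batch size, MSGD converges to the flow whenever $\gamma^{2/3}\ll1-\xi\ll\gamma^{1/2}$. This range lies beyond that of Wang et al. [19]. Second, the number of steps in this range matches Theorem 1. Finally, the bound remains useful at the critical scaling, since a large constant $\kappa$ gives a small error in $O(1/\delta)$ steps.

## 4 Optimal Momentum for Large Batch Training

### 4.1 Fluctuations around the Flow

We next show that the term $\kappa^{-3/2}$ cannot be improved, even by changing the clock. One more assumption is needed.

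- **(A.5)** For $\gamma=\gamma_*$, we have $\nabla R(x_0)\neq0$, and some $\nabla\lambda_j(x_0)$ is not a multiple of $\nabla R(x_0)$.

In words, the eigenvalues do not all pull along the same line.

**Theorem 3.** *Assume (A.1)–(A.5). For every sufficiently small $s>0$, there is $c_s>0$ with the following property. If $\xi\in[0,1]$, $a(1+\kappa)^{5/2}\le c_s$ and $N=\lfloor s(1+\kappa)^2/\delta\rfloor$, then*
$$\mathbb P\big(\operatorname{dist}(w_N,\mathcal C)\ge c_s(1+\kappa)^{-3/2}\big)\ge c_s.$$

The proof is in Appendix C.1. The theorem includes $\kappa=0$. Hence every scaling $1-\xi\asymp\gamma^b$ with $b>2/3$ leaves the curve by a fixed distance with fixed probability.

### 4.2 The Two-Thirds Law

**Theorem 4.** *Assume (A.1)–(A.5). If $0<\epsilon\le c$ and $\sqrt\gamma/M\le c\,\epsilon^5$, then*
$$c\Big(\frac M{\gamma^2}\Big)^{1/3}\epsilon^{-4/3}\le N(\epsilon)\le C\Big(\frac M{\gamma^2}\Big)^{1/3}\epsilon^{-4/3}.$$
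*Every momentum that attains $N(\epsilon)$ satisfies*
$$c\Big(\frac{\gamma^2}M\Big)^{1/3}\epsilon^{-2/3}\le1-\xi\le C\Big(\frac{\gamma^2}M\Big)^{1/3}\epsilon^{-2/3}.$$
*If (A.5) is weakened to $\nabla R(x_0)\ne0$, the upper bound on $N(\epsilon)$ still holds, and $N(\epsilon)\ge c(M/\gamma^2)^{1/3}$.*

Appendix C.2 deduces this from Theorems 1–3. At fixed batch size and accuracy, tuned momentum reduces the step count from $\gamma^{-2}$ to $\gamma^{-2/3}$, as Cowsik et al. [5] predicted. At a fixed learning rate, it reduces the step count from $M$ to $M^{1/3}$, while any fixed $\xi<1$ needs order $M$ steps by Theorem 1. The acceleration does have a cost. With a fixed prefactor in the two-thirds law, the error does not vanish as $\gamma\to0$.

The obstacle in the proofs is that the normal modes oscillate many times before friction damps them. The Hessian cannot be frozen over one relaxation time, because a small change in $x$ causes a large change in their phases. Lemma 1 avoids tracking phases. The functional $J$ contracts by exactly $\xi$ at every point of $\Gamma$, and its derivatives in $x$ stay bounded as the friction vanishes. The functional $Y$, together with one antisymmetric form, removes the oscillating part of the force.

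## 5 An Example

Take a two-layer diagonal linear network with two examples. Up to an additive constant,
$$L(w)=\tfrac14(w_1w_2-1)^2+\tfrac14(w_3w_4-1)^2 ,$$
where subscripts now denote coordinates. The nonzero eigenvalues on the zero-loss set are $\lambda_j=(w_{2j-1}^2+w_{2j}^2)/2$. Let $\Gamma$ be the part of this set where $\gamma_*\lambda_j<2$. With bounded label noise, (A.1)–(A.4) hold for every $x_0\in\Gamma$, including points where $\lambda_1=\lambda_2$.

Along the flow, the imbalances $\Delta_j=w_{2j-1}^2-w_{2j}^2$ satisfy
$$\Delta_j'=-\frac{\beta\,\Delta_j}{2(1-\gamma\lambda_j/4)},$$
so the flow balances the layers. The vectors $\nabla\lambda_1$ and $\nabla\lambda_2$ are orthogonal, and $\nabla\lambda_j=0$ only if $\Delta_j=0$. Thus Theorem 4 applies whenever both pairs start unbalanced. For experiments on larger networks, see Cowsik et al. [5].

## 6 Related Work

Blanc et al. [2] identified the Hessian trace as the implicit regularizer of label noise. Damian et al. [7] found its form at finite learning rate and fixed momentum. Li et al. [13] derived the limiting flow using the theory of Katzenberger [9].

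The closest works are Cowsik et al. [5] and Wang et al. [19]. The two-thirds exponent, and its explanation by competing time scales, are due to [5]. Their theorem corresponds to $\kappa=\infty$ in our notation. Wang et al. [19] treat general noise with $1-\xi\asymp[\gamma/(1-\xi)]^{\vartheta}$ and $\vartheta<1$, which means $1-\xi\gg\sqrt\gamma$. In contrast, we reach finite $\kappa$, allow a non-vanishing learning rate, and prove lower bounds over all constant momenta.

Several recent papers examine other effects of momentum. Lu et al. [14] study gradient descent in a river valley with momentum at most $0.99$. Zhang et al. [20] derive slow limits for Adam with first-moment parameter bounded away from one. Wang et al. [18] study the critical batch size, and Andreyev et al. [1] study sharpness at the edge of stochastic stability. Caporali et al. [4] seek flat minima through a different step size rule.

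The Vlasov-Fokker-Planck view and the cross-term functional are taken from Dai and Zhu [6], who build on the hypocoercivity theory of Villani [17] and study convergence to equilibrium under isotropic noise. Stiff normal oscillations are known to exert a tangential force in mechanics; see Bornemann [3], and Reich [16] for Langevin dynamics. Our correctors follow the perturbed test function method (Kushner [12]), and the generator used at eigenvalue crossings is that of Kato [8]. Shifting the position by a multiple of the velocity is standard in the analysis of momentum; see, e.g., [19].

## 7 Conclusion

We have determined, up to constants, the best momentum for following the sharpness-reducing flow and the number of steps it takes. The two-thirds law holds, it extends to a cube-root law in the batch size, and its prefactor is set by the required accuracy.

The results concern constant hyperparameters, a start at rest on the manifold, and a finite piece of the flow. We have not tracked how the constants depend on the dimension or on the conditioning of the Hessian. Momentum schedules remain open, as do flows through points where the Hessian has no smooth spectral decomposition.

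## Appendix A Proofs for Section 2

### A.1 Proof of Lemma 1

Since $\hat y-h\hat p=y$, the quantity $y\cdot(y-hp)$ increases by $hy\cdot(p+\hat p)$. Using $h\lambda y=\xi p-\hat p$, we get
$$\hat E-E=(p+\hat p)\cdot\big(\alpha(\hat p-p)+h\lambda y\big)=-\tfrac\mu2|p+\hat p|^2.$$
Let $\chi=\xi p+\mu y/h$. Then $\hat\chi=\chi-h\lambda y$ and $p+\hat p=2\alpha p-h\lambda y$, so
$$\hat G-G=-2\mu\lambda|y|^2+\gamma\lambda^2(1-\xi/\alpha)|y|^2 .$$
This is the stated formula, since $1-\xi/\alpha=\mu/(2\alpha)$. Completing the square gives
$$G=\Big|\chi-\frac{h\lambda}{2\alpha}y\Big|^2+\frac\lambda\alpha\Big(1-\frac{\gamma\lambda}{4\alpha}\Big)|y|^2,$$
which proves (i).

For any $p'$, we have $J(y+hp',p')=|p'|^2+(\mu/h+h\lambda)p'\cdot y+\lambda|y|^2$. Substituting $p'=\xi p-h\lambda y+n$ gives (ii).

For $\xi=1$, expansion gives
$$\hat Y-Y=h\big(|p|^2-h\lambda p\cdot y-\lambda|y|^2+\tfrac12\gamma\lambda^2|y|^2\big)=h(J-2\omega^2|y|^2).$$
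For general $\xi$, both $\hat Y$ and $hJ$ change by $O(\mu|Z|^2)$. The second claim in (iii) follows from $\xi J-|q|^2=\big(\xi\lambda-\frac14(\mu/h-h\lambda)^2\big)|y|^2$ and $\mu\le C\mu/h$. ∎

## Appendix B Proofs for Section 3

### B.1 Discussion on Main Assumptions

Consider the squared loss for a smooth model on a finite data set. Perturb each sampled label by independent centered noise with variance $\beta$ and finite sixteenth moment. The interpolating points at which the gradients of the predictions are linearly independent form a manifold. There, $H$ is the average outer product of those gradients, and $\Sigma=\beta H$. This gives (A.1)–(A.3) wherever $\gamma_*\|H\|<2$.

The decomposition in (A.4) exists wherever the eigenvalue multiplicities are constant. Now let $L$ be real-analytic. We may assume that $\Gamma$ is connected. It is an analytic manifold by the implicit function theorem. Let $\mathcal D$ be the first generalized discriminant of the characteristic polynomial of $H$ that does not vanish identically on $\Gamma$. We use the following result of Parusiński and Rond [15, Theorems 2.9 and 4.2]:

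> If, in local analytic coordinates, this discriminant of a real symmetric analytic matrix is a monomial times a non-vanishing function, then the matrix is locally diagonalized by an analytic orthogonal matrix.

Let $\mathcal X$ be the closed set where this hypothesis fails. The zero set of a nonzero analytic function is a countable union of analytic submanifolds of positive codimension [11]. Near a point of a codimension-one piece of $\{\mathcal D=0\}$, choose coordinates in which that piece is $\{t_1=0\}$. Write $\mathcal D=t_1^l\mathcal D_1$, where $\mathcal D_1$ does not vanish identically on the piece. The hypothesis holds at the points of the piece where $\mathcal D_1\ne0$. Hence $\mathcal X$ lies in a countable union of submanifolds of codimension at least two.

The trajectories for $\gamma=\gamma_*$ that meet $\mathcal X$ are therefore covered by countably many smooth images of manifolds of dimension less than $\dim\Gamma$. They form a null set. For any other $x_0$, the curve $\mathcal C$ is a point or an embedded arc, and it has a simply connected neighborhood in $\Gamma\setminus\mathcal X$. After identical eigenvalue functions are grouped together, the local analytic decompositions are unique up to labeling. They thus extend to the whole neighborhood, which we take as $\Gamma$.

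### B.2 One Step near the Manifold

Let $\mathbb E_k$ denote conditional expectation given the first $k$ steps, and let
$$\zeta_k=M^{-1/2}\sum_{i\in\mathcal B_k}(\nabla L-\nabla L_i)(w_k).$$
By (3), the update (1) reads
$$p_{k+1}=\xi p_k-\frac ha\nabla L(w_k)+\sqrt\delta\,\zeta_k,\qquad w_{k+1}=w_k+\delta p_{k+1}.$$
We always stop the chain while it is in a compact set near $\Gamma$. There, $\mathbb E_k|\zeta_k|^{16}\le C$ by the Marcinkiewicz-Zygmund inequality. Replace $\sqrt\delta\zeta_k$ by $n_k=\sqrt\delta\zeta_k\mathbf 1\{|\zeta_k|\le\delta^{-1/4}\}$. Then
$$|n_k|\le\delta^{1/4},\qquad |\mathbb E_kn_k|+\|\mathbb E_kn_kn_k^\top-\delta\Sigma(w_k)\|\le C\delta^2,\qquad \mathbb E_k|n_k|^l\le C\delta^{l/2}\quad(l\le16).\tag{5}$$
Since $\delta\bar\kappa\le C$, this replacement alters one of the first $N$ steps with probability at most
$$CN\delta^4\le C\delta\cdot N\delta/\bar\kappa^2.$$
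That probability is absorbed in Theorem 1, and it is $O(a)$ in Theorems 2 and 3. We therefore work with the truncated chain from now on.

We drop the index $k$, mark the next iterate by $+$, and put
$$W=|Z|+|n|,\qquad \hat p=\xi p-hHy,\qquad \hat y=y+hQ\hat p.$$
Note that $h\le C$ and $\delta\le Ca$.

**Lemma 2.** *Let $\mathcal K\subset\Gamma$ be compact. If $x\in\mathcal K$ and $aW\le c$, then*
$$p^+=\hat p+n+\phi,\qquad x^+=x+\delta Pp^++ae,\qquad y^+=y+hQp^+-e,$$
*where*
$$\phi=-\tfrac\delta2\nabla^3L(x)[y,y]+O(\delta a|y|^3),\qquad |e|\le C\delta|p^+|(|y|+|p^+|).$$
*Consequently $|p^+|\le C(|p|+h|y|+|n|)$, $|Z^+|\le CW$, and*
$$u^+=\xi u+Pn+O(\delta W^2).\tag{6}$$
*If $\Psi(x,y,p)$ is a quadratic form in $(y,p)$ whose coefficients are bounded in $C^1$, then*
$$\Psi(x^+,y^+,p^+)=\Psi(x,\hat y+hQn,\hat p+n)+O(\delta W^3).\tag{7}$$

*Proof.* The formula for $p^+$ is the Taylor expansion of $\nabla L(x+ay)$. The tubular projection $\pi$ onto $\Gamma$ is smooth, with $D\pi(x)=P(x)$. Thus
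$$x^+-x=\delta\int_0^1D\pi(x+ay+s\delta p^+)p^+\,ds=\delta Pp^++O\big(\delta|p^+|(a|y|+\delta|p^+|)\big).$$
This defines $e$, and $y^+=(w^+-x^+)/a$ gives the formula for $y^+$. The remaining claims follow from $|\phi|\le C\delta|y|^2\le Ch|y|$, $|x^+-x|\le C\delta|p^+|$ and $PH=0$. ∎

### B.3 Proof of Theorem 1

*Step 1: the Lyapunov functional.* Define
$$\theta=\min\{1,h^2/\mu^2\},\qquad \nu=\theta\mu,\qquad \ell=\min\{\mu,h\},$$
with $\theta=1$ when $\mu=0$. Checking the cases $\mu\le h$ and $\mu>h$ gives
$$\ell^2=\mu\nu\le\nu\le\ell,\qquad \ell h+\mu h^2\le C\nu,\qquad \delta\bar\kappa=\delta+\ell.\tag{8}$$
Let $V$ be the matrix version of $E+\theta G$:
$$V=\alpha|p|^2+\theta\Big|\xi Qp+\frac\mu hy\Big|^2+\Big(1+\frac{\theta\xi}\alpha\Big)\,y\cdot H(y-hp).$$
Its coefficients are bounded in $C^1$ on compact subsets of $\Gamma$, because $\theta\mu^2/h^2\le1$. We have $\gamma\|H\|\le2-c$ and $4\alpha\ge2$. Hence $E$ is uniformly positive definite and $G\ge0$, so $c|Z|^2\le V\le C|Z|^2$ for normal $y$. Put
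$$D=\mu|p|^2+\nu|y|^2,\qquad B=|p|+(h+\nu/h)|y|.$$
Lemma 1(i) and $\mu h^2\le C\nu$ yield
$$V(x,\hat y,\hat p)-V(x,y,p)\le-\tfrac\mu2|2\alpha p-hHy|^2-c\nu|y|^2\le-cD.$$

Adding $(hQb,b)$ to $(\hat y,\hat p)$ changes $V$ by $\Lambda\cdot b+O(|b|^2)$. Here $\Lambda$ depends only on the current state, and $|\Lambda|\le CB$. Take $b=n+\phi$, and note that $|\Lambda||\phi|+|\phi|^2\le C\delta BW^2$. The remaining changes of $x$ and $y$ in Lemma 2 cost at most $C\delta|p^+|W^2$. Therefore
$$V^+-V\le-cD+\Lambda\cdot n+C|n|^2+C\delta(B+|n|)W^2.\tag{9}$$
By (8), $\ell|p||y|\le D$, $\ell(h+\nu/h)\le C\nu$ and $\ell^2|Z|^2\le2D$. These imply
$$\ell(B+|n|)W\le C(D+|n|^2).\tag{10}$$

*Step 2: the energy bound.* We may assume that $r$ is small. Put $t=N\delta$ and $\rho=c_1\bar\kappa$, with $c_1$ a small constant. Let $\sigma$ be the first $k$ with $|Z_k|>\rho$ or $|w_k-x_0|\ge r$. Before $\sigma$, we have $W\le2\rho$ and $aW\le4c_1$, so Lemma 2 applies.

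If $\bar\kappa\le2$, the last term in (9) is $O(\delta)$. If $\bar\kappa>2$, then $\delta W\le4c_1\ell$, and (10) absorbs that term when $c_1$ is small. Also $|\Lambda\cdot\mathbb E_kn|\le C\rho\delta^2\le C\delta$. In both cases $\mathbb E_kV^+-V\le-cD+C\delta$, whence
$$\mathbb EV_{\sigma\wedge N}+c\,\mathbb E\sum_{k<\sigma\wedge N}D_k\le Ct.\tag{11}$$
In particular, $\mathbb P(\sigma\le N,|Z_\sigma|>\rho)\le Ct/\bar\kappa^2$.

*Step 3: the displacement.* It remains to bound the probability that $\sigma\le N$ and $|Z_\sigma|\le\rho$. If $\bar\kappa\le2$, this event forces $r\le\rho t$, and then the theorem is trivial for large $C$.

Let $\bar\kappa>2$, so that $\kappa\ge\ell/\delta\ge\bar\kappa/2$ and $1/a\ge\bar\kappa/2$. Set $\tilde x=x+\xi u/\kappa$. Since $\delta+\xi/\kappa=1/\kappa$, Lemma 2 gives
$$\tilde x^+-\tilde x=\frac{u^+-\xi u}\kappa+(x^+-x-\delta u^+)=\frac{Pn}\kappa+O\Big(\frac\delta\kappa W^2+\delta a(B+|n|)W\Big).$$
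Now $\delta/\kappa=\nu(\delta/\ell)^2\le4\nu/\bar\kappa^2$ and $\delta a\le\delta^2/\ell\le4\ell/\bar\kappa^2$. By (10), the remainder is at most $C(D+|n|^2)/\bar\kappa^2$. Likewise $|\mathbb E_kn|/\kappa\le C\delta/\bar\kappa^2$.

By (11), the stopped process $\tilde x_k-x_0$ is the sum of two terms. One is a martingale with second moment at most $Ct/\bar\kappa^2$. The other has expected total variation at most $Ct/\bar\kappa^2$. On the event in question, $|w_\sigma-\tilde x_\sigma|\le\rho(a+1/\kappa)\le4c_1\le r/2$, so $|\tilde x_\sigma-x_0|\geq r/2$. The inequalities of Doob and Markov finish the proof. ∎

### B.4 Moment Bounds

In B.4–B.6 and C.1, we assume
$$\kappa a\le1\ \ (\text{that is, }\mu\le h),\qquad N\ge1,\qquad t=N\delta\le\max\{S,1\}(1+\kappa)^2.$$
Put $\tau=\min\{t,1/\kappa\}$. Then
$$\delta\le\tau\le\frac C{1+\kappa},\qquad \kappa\tau\le1,\qquad \delta\sum_{i<N}\xi^i\le\tau.$$
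Given a compact neighborhood $\mathcal K$ of $x_0$ in $\Gamma$, let $\sigma$ now be the first $k$ with $x_k\notin\mathcal K$ or $|Z_k|>1$. For a quantity $X_k$ attached to step $k<N$, write $\|X\|_l$ for the $L^l$ norm of $X_k\mathbf 1\{k<\sigma\}$. All such bounds are uniform in $k$. Martingale differences and remainders are set to zero from step $\sigma$ on.

The smooth nonnegative function $s\mapsto\operatorname{Tr}[P(x)\Sigma(x+sy)P(x)]$ vanishes at zero by (A.3), so it is $O(s^2)$. Hence, before $\sigma$,
$$\mathbb E_k|Pn|^2\le C\delta a^2.\tag{12}$$

**Lemma 3.** *We have*
$$\|W\|_{10}\le C\tau^{1/2},\qquad \mathbb P(\sigma\le N,|Z_\sigma|>1)\le Ct\tau^4,$$
$$\|u\|_2\le C(\tau^2+a),\qquad \mathbb E\max_{k\le\sigma\wedge N}|u_k|\le C(\tau+a\sqrt t).$$

*Proof.* Here $\nu=\mu$ and $W\le2$, so (9) gives
$$0\le V^+\le(1-c\mu+C\delta)V+\Lambda\cdot n+C|n|^2,\qquad |\Lambda|\le C\sqrt V.$$
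Raising this to a power $l\in\{1,\dots,5\}$ and using (5), we obtain
$$\mathbb E_k(V^+)^l\le(1-c\mu+C\delta)V^l+C\delta(V+\delta)^{l-1}.\tag{13}$$
For $i\le N$, we have $(1-c\mu+C\delta)^i\le C'e^{-c\mu i/2}$. Indeed, either $\kappa\ge2C/c$, or $t$ is bounded. Also $\delta\sum_{i<N}e^{-c\mu i/2}\le C\tau$. Induction on $l$ gives $\mathbb E[V_k^l;k\le\sigma]\le C\tau^l$, which proves the first bound. Summing (13) with $l=5$ gives $\mathbb EV_{\sigma\wedge N}^5\le Ct\tau^4$, which proves the second.

By (5) and (6), for $k\le\sigma$,
$$u_k=\sum_{i<k}\xi^{k-1-i}\big[P(x_i)(n_i-\mathbb E_in_i)+O(\delta W_i^2+\delta^2)\big].$$
The remainders contribute at most $C\tau^2$ in $L^2$, and at most $C\tau$ pathwise. By (12), the martingale differences contribute at most $Ca\sqrt\tau$ in $L^2$. Summation by parts bounds their weighted sums by twice the maximum of their unweighted partial sums. That maximum has expectation at most $Ca\sqrt t$ by Doob's inequality. ∎

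### B.5 A Closed System for the Slow Variables

Let $F$ be a smooth function on a neighborhood of $\mathcal K$ in $\Gamma$, and let $\partial$ denote differentiation in the direction $\nabla F$. Let $J_j,Y_j,q_j,\omega_j$ be the quantities of Section 2.3 for $\lambda_j$ and the pair $(y_j,p_j)=(P_jy,P_jp)$. Put $P_0=P$ and
$$b_j=\frac{\nabla F\cdot\nabla\lambda_j}{4\omega_j^2},\qquad \Theta_0=\sum_{j\ge0}(\partial P_j)P_j,\qquad \Theta=Q\Theta_0Q.$$
Differentiating $\sum_{j\geq0}P_j^2=I$ shows that $\Theta_0$ is antisymmetric. Differentiating the products $P_jP_i$ shows that $\Theta_0P_j-P_j\Theta_0=\partial P_j$. Hence, for normal $y$,
$$\tfrac12\nabla^3L[\nabla F,y,y]=\tfrac12y\cdot(\partial H)y=2\sum_jb_j\omega_j^2|y_j|^2+y\cdot\Theta Hy.\tag{14}$$
Define the averaged force and the corrected velocity by
$$g=\sum_jb_jJ_j,\qquad v=\nabla F\cdot p-a\,y\cdot\Theta p-a\sum_jb_jY_j.$$

**Lemma 4.** *Before $\sigma$,*
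$$\begin{aligned}
J_j^+&=\xi J_j+\delta\beta d_j\lambda_j+m^j+\varepsilon^j,\\
g^+&=\xi g+\delta\,\nabla F\cdot\nabla R+m+\varepsilon^g,\\
v^+&=\xi v-\delta g+m^v+\varepsilon^v,\\
F(x^+)&=F(x)+\delta v^++\varepsilon^F.
\end{aligned}$$
*Here $m^j$ is $2q_j\cdot n+|P_jn|^2$ minus its conditional mean, $m=\sum_jb_jm^j$, and $m^v$ is a martingale difference. Moreover,*
$$\|m^j\|_4\le C\sqrt{\delta\tau},\qquad \|m^v\|_2\le Ca\sqrt\delta,$$
$$\|\varepsilon^j\|_1+\|\varepsilon^g\|_1\le C\delta(\tau^{3/2}+a),\qquad \|\varepsilon^v\|_1\le C\delta(\tau^{5/2}+a),\qquad \|\varepsilon^F\|_1\le C\delta a\tau.$$

*Proof.* All the quadratic forms involved have coefficients bounded in $C^1$, since $\mu\le h$. By (7) and Lemma 1(ii),
$$J_j^+=\xi J_j+2q_j\cdot n+|P_jn|^2+O(\delta W^3).$$
By (5) and (A.3), the two noise terms have conditional mean $\delta\beta d_j\lambda_j+O(\delta a)$. The same argument applies to the form $b_jJ_j$, and (2) gives $\sum_jb_j\beta d_j\lambda_j=\nabla F\cdot\nabla R$. Together with Lemma 3, this proves the first two equations and their bounds.

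Next, (7), Lemma 1(iii) and the antisymmetry of $\Theta$ give
$$a(Y_j^+-Y_j)=\delta(J_j-2\omega_j^2|y_j|^2)+a\Lambda_j\cdot n+O(a\mu W^2+a|n|^2+a\delta),\tag{15}$$
$$a(y\cdot\Theta p)^+=\xi a\,y\cdot\Theta p-\delta\,y\cdot\Theta Hy+a\,y\cdot\Theta n+O(a\delta).\tag{16}$$
Here $\Lambda_j$ is bounded and depends only on the current state. Lemma 2 also gives $|x^+-x|\le C\delta(|u|+|Pn|+a)$. Therefore
$$(\nabla F\cdot p)^+=\xi\nabla F\cdot p+\nabla F\cdot Pn-\tfrac\delta2\nabla^3L[\nabla F,y,y]+O(\delta|u|W+\delta|Pn|+\delta a).$$
Subtract (16) and the $b_j$-weighted sum of (15), noting that $b_j$ changes by $O(\delta)$ in one step. By (14), the terms in $|y_j|^2$ and $y\cdot\Theta Hy$ cancel. What remains is
$$v^+=\xi v-\delta g+\nabla F\cdot Pn+a\Lambda'\cdot n+O(\delta|u|W+\delta|Pn|+\delta a+a\mu W^2+a|n|^2),$$
where $\Lambda'$ is bounded and depends only on the current state. Let $m^v$ be the centered version of the terms linear in $n$. The bounds on $m^v$ and $\varepsilon^v$ follow from (5), (12), Lemma 3 and $\mu\tau\le\delta$.

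Finally, Lemma 2 gives $F(x^+)-F(x)=\delta v^++O(\delta aW^2)$. ∎

### B.6 Proof of Theorem 2

The claim is trivial unless $\kappa\ge1$ and $\kappa a\le1$. Note that $s_k=k\delta/\kappa^2$, and take $N=\lfloor S\kappa^2/\delta\rfloor$. Then $t\le S\kappa^2$ and $\tau\le1/\kappa$. Choose $\mathcal K$ to contain all points of $\Gamma$ within a fixed distance $r_0$ of $\mathcal C$, for every $\gamma$ near $\gamma_*$.

Consider $\tilde F=F(x)+\xi v/\kappa-g/\kappa^2$. In its increment the terms in $v$ and $g$ cancel, so Lemma 4 gives
$$\tilde F^+-\tilde F=-\frac\delta{\kappa^2}\nabla F\cdot\nabla R+\Big(\frac{m^v}\kappa-\frac m{\kappa^2}\Big)+\Big(\varepsilon^F+\frac{\varepsilon^v}\kappa-\frac{\varepsilon^g}{\kappa^2}\Big).$$
Write $\eta=\kappa^{-3/2}+\kappa a$. By Doob's inequality, the maximal partial sum of the martingale terms has expectation at most
$$C\big(a\sqrt t/\kappa+\sqrt{t\tau}/\kappa^2\big)\le C\eta.$$
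The remainders have total $L^1$ norm at most
$$Ct\Big(a\tau+\frac{\tau^{5/2}+a}\kappa+\frac{\tau^{3/2}+a}{\kappa^2}\Big)\le C\eta.$$
Also $|\tilde F-F|\le C(|u|+a)/\kappa+C/\kappa^2$ up to time $\sigma$. By Lemma 3, the maximum of this difference has expectation at most $C\eta$.

Taking for $F$ each coordinate function of $\mathbb R^d$, we conclude that
$$\mathbb E\max_{k\le\sigma\wedge N}\Big|x_k-x_0+\frac\delta{\kappa^2}\sum_{i<k}\nabla R(x_i)\Big|\le C\eta.$$
The points $\bar x(s_k)$ satisfy the same relation with error $O(\delta)$, and $\nabla R$ is Lipschitz on $\mathcal K$. Gronwall's inequality gives
$$\mathbb E\max_{k\le\sigma\wedge N}|x_k-\bar x(s_k)|\le C\eta.$$
Thus $\mathbb P(\sigma\le N,x_\sigma\notin\mathcal K)\le C\eta/r_0$. By Lemma 3, $\mathbb P(\sigma\le N,|Z_\sigma|>1)\le C\kappa^{-2}$. On $\{\sigma>N\}$, we have $|w_k-x_k|\le a$ for all $k\le N$, and the theorem follows. ∎

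## Appendix C Proofs for Section 4

### C.1 Proof of Theorem 3

*Step 1: a coordinate transverse to the flow.* By (A.5) and the flow-box theorem, there is a smooth $F$ near $x_0$ such that $F(x_0)=0$, $\nabla F\cdot\nabla R\equiv0$, and $\nabla F\cdot\nabla\lambda_j\ne0$ at $x_0$ for some $j$. Fix this $j$. Since $R$ is smooth in $\gamma$, the bounds on $F$ are uniform for $\gamma$ near $\gamma_*$.

The function $F$ vanishes on an initial piece of $\mathcal C$. The rest of $\mathcal C$ stays away from $x_0$, because $R$ has decreased there by a fixed amount. Hence, on a small closed ball $\mathcal K$ about $x_0$,
$$|b_j|\ge c,\qquad |F(x)|\le C\operatorname{dist}(x,\mathcal C).\tag{17}$$

In this proof, $c$ and $C$ do not depend on $s\le1$. We first choose $s$ small, and then require $a(1+\kappa)^{5/2}$ to be small in terms of $s$. In particular, $N\ge8$ and $t\asymp s(1+\kappa)^2$, so
$$\frac{cs}{1+\kappa}\le\tau,\qquad \tau^3\le\tau^2t\le Cs.\tag{18}$$
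Theorem 1, which was proved for the truncated chain, and Lemma 3 give $\mathbb P(\sigma\le N)\le Cs$.

*Step 2: solving the system.* The variables $F(x)$, $v$ and $g$ all start at zero, and $\nabla F\cdot\nabla R=0$. On $\{\sigma>N\}$, Lemma 4 yields $F(x_N)=-\mathcal M+\mathcal E$, where
$$\mathcal M=\sum_{i<N}\Phi_im_i,\qquad \mathcal E=\sum_{i<N}\big[-\Phi_i\varepsilon_i^g+A_i(m_i^v+\varepsilon_i^v)+\varepsilon_i^F\big],$$
$$A_i=\delta\sum_{l=0}^{N-1-i}\xi^l\le\tau,\qquad \Phi_i=\delta^2\sum_{l=1}^{N-1-i}l\,\xi^{l-1}\le\tau^2.$$
We have $\xi^{l-1}\ge1/2$ whenever $\mu(l-1)\le1/2$. Hence $\Phi_i\ge c\tau^2$ for $i<N'=\lfloor N/2\rfloor$.

Put $\Xi=\tau^{5/2}\sqrt t$. By Lemma 4 and (18),
$$\mathbb E|\mathcal E|\le C\big(\tau^{7/2}t+a\tau(t+\sqrt t)\big)\le C\,\Xi\big(\sqrt s+s^{-3/2}a(1+\kappa)^{5/2}\big).\tag{19}$$
The inequalities of Burkholder and Minkowski give
$$(\mathbb E\mathcal M^4)^{1/2}\le C\sum_{i<N}\Phi_i^2\|m_i\|_4^2\le C\,\Xi^2.\tag{20}$$

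*Step 3: the variance of $\mathcal M$.* By (5), (A.3) and the orthogonality of the projections, the part of $m$ that is linear in $n$ has conditional variance
$$4\delta\beta\sum_lb_l^2\lambda_l|q_l|^2+O(\delta a).$$
The quadratic part has conditional variance $O(\delta^2)$. Using $\operatorname{Var}(X+X')\ge\frac12\operatorname{Var}X-\operatorname{Var}X'$ and (17), we get
$$\mathbb Em_i^2\ge c\,\delta\,\mathbb E[|q_{j,i}|^2;i<\sigma]-C\delta a.$$

Lemma 1(iii) gives $2|q_j|^2=J_j+(J_j-2\omega_j^2|y_j|^2)+O(\kappa a|Z|^2)$. Multiply by $\delta$, sum over $i<\sigma\wedge N'$, and take expectations. By (15), the middle term telescopes and contributes $O(a(1+t))$. The last term contributes $O(\kappa a\tau t)=O(at)$. Therefore
$$\sum_{i<N'}\mathbb Em_i^2\ge c\,\delta\sum_{i<N'}\mathbb E[J_{j,i};i<\sigma]-Ca(1+t).\tag{21}$$

On $\{i<\sigma\}$, the first equation of Lemma 4 gives
$$J_{j,i}\ge c\min\{i\delta,1/\kappa\}+\sum_{l<i}\xi^{i-1-l}m_l^j+\sum_{l<i}\xi^{i-1-l}\varepsilon_l^j.$$
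The first sum has mean zero and $L^2$ norm at most $C\tau$. Its expectation on $\{i<\sigma\}$ is thus at most $C\tau\,\mathbb P(\sigma\le N)^{1/2}\le C\tau\sqrt s$ in absolute value. The second sum has $L^1$ norm at most $C\tau(\tau^{3/2}+a)\le C\tau(\sqrt s+a)$.

The right side of (21) is therefore at least
$$t\tau\,(c-C\sqrt s-Ca)-Ca(1+t).$$
By (18), $a(1+t)/(t\tau)\le Cs^{-2}a(1+\kappa)$. With our choice of parameters, the displayed quantity is at least $ct\tau/2$. Since $\Phi_i\ge c\tau^2$ for $i<N'$, it follows that $\mathbb E\mathcal M^2\ge c\,\Xi^2$.

*Step 4: conclusion.* By (20) and the Paley-Zygmund inequality, $\mathbb P(|\mathcal M|\ge c\,\Xi)\ge p_0$, where $c,p_0>0$ do not depend on $s$. By (19) and Markov's inequality, we can arrange that
$$\mathbb P(|\mathcal E|>c\,\Xi/2)+\mathbb P(\sigma\le N)\le p_0/2.$$
With probability at least $p_0/2$, we then have $\sigma>N$ and $|F(x_N)|\ge c\,\Xi/2$. By (18), $\Xi\ge cs^3(1+\kappa)^{-3/2}$. The theorem follows from (17) and $|w_N-x_N|\le a$. ∎

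### C.2 Proof of Theorem 4

The hypothesis states that $a\le c_0\epsilon^{5/3}$, where $c_0$ can be taken as small as we need.

*Upper bound.* Take $\kappa=C_1\epsilon^{-2/3}$ and $N=\lfloor S\kappa^2/\delta\rfloor$. Then $\mu=\kappa ah<1$, so this momentum is admissible. Theorem 2 gives
$$\operatorname{err}(\xi,N)\le C(\kappa^{-3/2}+\kappa a+\delta)\le C(C_1^{-3/2}+C_1c_0)\,\epsilon.$$
This is at most $\epsilon$ if we choose $C_1$ large and then $c_0$ small. Hence $N(\epsilon)\le C\delta^{-1}\epsilon^{-4/3}$.

*Lower bound.* Suppose that $\operatorname{err}(\xi,N)\le\epsilon$. Since $\nabla R(x_0)\ne0$, there is a constant $r\in(0,1)$ with $|\bar x(S)-x_0|\ge2r$. Markov's inequality gives $\mathbb P(|w_N-x_0|\ge r)\ge1-\epsilon/r\ge1/2$. By Theorem 1,
$$N\ge c_2\,\bar\kappa^2/\delta.\tag{22}$$
Since $\bar\kappa\ge1$, this proves the last assertion of the theorem.

Now assume (A.5). If $1+\kappa\ge\epsilon^{-2/3}$, then $\bar\kappa\ge\epsilon^{-2/3}$, because $1/a\ge\epsilon^{-2/3}$. Otherwise, $a(1+\kappa)^{5/2}\le c_0$ and $\bar\kappa=1+\kappa$. Apply Theorem 3 with a fixed small $s\le c_2$, taking $c_0\le c_s\le1$. By (22), the step appearing in that theorem is at most $N$. Hence
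$$\epsilon\ge\operatorname{err}(\xi,N)\ge c_s^2(1+\kappa)^{-3/2}.$$
In both cases $\bar\kappa\ge c\,\epsilon^{-2/3}$, and (22) gives $N\ge c\,\delta^{-1}\epsilon^{-4/3}$.

*The optimal momentum.* If $\xi$ attains $N(\epsilon)$, then (22) and the upper bound also give $\bar\kappa\le C\epsilon^{-2/3}$. For small $\epsilon$, this bound is less than $1/a$, so $\bar\kappa=1+\kappa$. Therefore $\kappa\asymp\epsilon^{-2/3}$, which is the claim because $1-\xi=\kappa\delta$. ∎
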